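\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\def\opt{\mathsf{OPT}}
\def\bbE{\mathbb{E}}
\def\bbR{\mathbb{R}}
\def\cA{\mathcal{A}}
\def\cD{\mathcal{D}}
\def\cX{\mathcal{X}}
\def\Proj{\mathrm{Proj}}

\title{{\it Min-max} Online Convex Optimization from a Single Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online convex optimization with $K$ loss sequences, where an algorithm pays the largest of its $K$ total losses. For i.i.d.\ input, Vaze and Mishra gave an $O(\sqrt{T\log K})$ bound on the expected {\it min-max} regret of {\it Hedge} combined with online gradient descent (OGD). Their proof splits the regret into three terms. We give a simpler proof, based on the observation that the combined algorithm is plain OGD on the soft maximum of the total losses. The OGD guarantee then telescopes to the result, with no regret decomposition, no regret bound for {\it Hedge}, and no optimal weight vector. We also replace their covering argument for the hindsight benchmark by a variance computation. This improves the regret against that benchmark from $O(\sqrt{T\log(TK)})$ to $O(\sqrt{T\log K})$ and removes its dependence on the dimension. The printed theorem needs two corrections concerning the {\it Hedge} step size, and we show that it is false without them.
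\end{abstract}

\section{Introduction}
In online convex optimization (OCO) \cite{Zinkevich,Hazan}, an algorithm $\cA$ picks a point $x_t$ of a convex set $\cX$ in each round $t=1,\dots,T$, and is then charged by a convex loss function. Vaze and Mishra \cite{VM} study the version in which each action is charged by $K\ge2$ functions $f_t^1,\dots,f_t^K$, for instance one for each group of users, and only the worst total counts. The costs of $\cA$ and of the best fixed action in hindsight are
\[
C_\cA=\max_{k}\sum_{t=1}^T f_t^k(x_t),
\qquad
C_\opt=\min_{x\in\cX}\max_{k}\sum_{t=1}^T f_t^k(x).
\]
An adversary can force $C_\cA-C_\opt=\Omega(T)$ \cite{VM}. The tuples $(f_t^1,\dots,f_t^K)$ are therefore taken to be i.i.d.\ over time, with an unknown joint law $\cD$. Put
\[
\mu_k(x)=\bbE\{f_t^k(x)\},\qquad
v=\min_{x\in\cX}\max_k\mu_k(x),\qquad
\bar C_\opt=Tv .
\]
In the terminology of \cite{VM}, the \emph{expected min-max static regret} is
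\begin{equation}\label{eq:regret}
\bar R_\cA(T)=\sup_{\cD}\big\{\bbE\{C_\cA\}-\bar C_\opt\big\},
\end{equation}
and the \emph{true min-max static regret} has $\bbE\{C_\opt\}$ in place of $\bar C_\opt$.

The main theorem of \cite{VM} (Theorem 5 there, with its extension to $K$ sequences) bounds \eqref{eq:regret} by $O(\sqrt{T\log K})$ for an algorithm called {\it Hedge}+OGD. Our aim is a simpler proof of this theorem.

\section{Related Work}
Earlier arguments for problems of this kind pass through a weighted sum of the $K$ losses. They must then relate that sum both to the cost of the algorithm and to the benchmark.

\subsection{Two-Learner Analyses}
The proof in \cite{VM} writes the regret as $R_1+R_2+R_3$. The term $R_1$ is the regret of {\it Hedge}, which chooses the weights, and $R_2$ is the regret of OGD on the weighted losses. The term $R_3$ is shown to have nonpositive mean by a comparison with an optimal pair of action and weights. Pairing a primal and a dual learner is also standard for stochastic saddle point problems \cite{NJLS}.

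\subsection{Potential-Based Reductions}
The closest argument to ours is that of Kesselheim and Singla \cite{KS}, for nonnegative linear costs on a simplex. They give a single online learner the \emph{linearization} of a soft maximum at the previous total loss. A gradient stability property bounds the linearization error, and independence bounds the linearized cost of the benchmark. We use the same potential, but do not linearize it.

For constrained OCO, Sinha and Vaze \cite{SV} weight the constraint by the derivative of a potential \emph{after} the current round. Convexity then bounds the drift, and they conclude by using a comparator that is feasible in every round. Yu, Lee and Lee \cite{YLL} treat stochastic constraints with a surrogate of this type. The fact that differentiating an exponential penalty produces the updated weights is familiar from the exponential method of multipliers \cite{TB}.

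\subsection{Our Contributions}
\begin{enumerate}[leftmargin=*]
\item We observe that {\it Hedge}+OGD is OGD on functions whose value at the action played is the potential itself. The theorem of \cite{VM} then follows, for all $K$ at once, from the OGD guarantee and one estimate for a single round (Theorem \ref{thm:main}). The assumptions and feedback are those of \cite{VM}, and $T$ need not be known.

\item We show in a few lines that $\bar C_\opt\le\bbE\{C_\opt\}+DG\sqrt T$ (Lemma \ref{lem:benchmark}). The corresponding step in \cite{VM} uses a net and a union bound, and loses order $\sqrt{dT\log T}$ in dimension $d$. Controlling a convex empirical loss by its gradient at one point is a known device; see Carmon, Livni and Yehudayoff \cite{CLY}, who use the population minimizer. We use the mean of the hindsight minimizer, which needs no optimality condition.

\item We identify two necessary corrections to the printed statement (Remark \ref{rem:statement}).
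\end{enumerate}

\section{Assumptions}
The setting is that of \cite{VM}, and all norms are Euclidean.

\begin{assumption}[Convexity]\label{ass:cvx}
The set $\cX\subset\bbR^d$ is compact and convex, with diameter $D$. Each $f_t^k:\cX\to[-B,B]$ is convex.
\end{assumption}

\begin{assumption}[Lipschitzness]\label{ass:lip}
Each $f_t^k$ is $G$-Lipschitz. We write $\nabla f_t^k(x)$ for a subgradient of norm at most $G$, selected by a fixed measurable rule.
\end{assumption}

\begin{assumption}[Information Structure]\label{ass:info}
The action $x_t$ is chosen before round $t$ is revealed. The feedback consists of $f_t^k(x_t)$ and $\nabla f_t^k(x_t)$ for $k=1,\dots,K$.
\end{assumption}

Throughout, $\lambda_t(x)=(f_t^1(x),\dots,f_t^K(x))$ and $S_t=\sum_{s\le t}\lambda_s(x_s)$, so that $C_\cA=\max_kS_{T,k}$.

\section{Warmup}
If $x$ is played in round $t$, the cost so far becomes $\max_k(S_{t-1,k}+f_t^k(x))$. This is a convex function of $x$, so it is natural to hand it to OGD. The obstacle is a tie among the coordinates of $S_{t-1}$. A fixed action $u$ can then raise the cost by $\bbE\{\max_kf_t^k(u)\}$ on average, while the benchmark allows only $\max_k\mu_k(u)$. We therefore use the soft maximum
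\[
\Phi_\eta(s)=\frac1\eta\ln\Big(\frac1K\sum_{k=1}^Ke^{\eta s_k}\Big),\qquad s\in\bbR^K,\ \eta>0 .
\]
It has three elementary properties.
\begin{enumerate}[label=(\roman*)]
\item It is convex in $s$, and its gradient is the probability vector proportional to $(e^{\eta s_k})_k$.
\item It is nondecreasing in $\eta$, being the logarithm of the $\eta$-th power mean of $e^{s_1},\dots,e^{s_K}$.
\item $\max_ks_k\le\Phi_\eta(s)+(\ln K)/\eta$, as one sees by keeping only the largest summand.
\end{enumerate}

\section{Stochastic i.i.d.\ input model}

\subsection{Algorithm}
Algorithm \ref{alg:main} is {\it Hedge}+OGD of \cite{VM}, whose step sizes $\eta_{x,t}$ and $\eta_{\theta,t}$ we call $\alpha_t$ and $\eta_t$. As in their pseudocode, the gradients of round $t$ are combined using the weights $\theta_{t+1}$, which already include the losses of round $t$.

\begin{algorithm}[H]
\caption{{\it Hedge}+OGD}\label{alg:main}
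\begin{algorithmic}[1]
\State \textbf{Input:} step sizes $\alpha_t,\eta_t>0$ and any $x_1\in\cX$. Set $S_0=0$.
\For{$t=1,2,\dots$}
\State Play $x_t$ and set $S_t=S_{t-1}+\lambda_t(x_t)$
\State {\it Hedge:} $\theta_{t+1,k}=e^{\eta_tS_{t,k}}\big/\sum_je^{\eta_tS_{t,j}}$ for $k=1,\dots,K$
\State {\bf OGD:} $x_{t+1}=\Proj_\cX(x_t-\alpha_{t+1}z_t)$, where $z_t=\sum_k\theta_{t+1,k}\nabla f_t^k(x_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}[Two corrections]\label{rem:statement}
The pseudocode in \cite{VM} makes $\theta_{t+1,k}$ proportional to $\exp(\sum_{s\le t}\eta_sf_s^k(x_s))$. For constant $\eta_t$ this is exactly Algorithm \ref{alg:main}. For decreasing $\eta_t$, the {\it Hedge} guarantee invoked in \cite{VM} belongs to the usual form of {\it Hedge} \cite{CBL}, in which the current rate multiplies the whole total. That is the form used above. Also, the hypothesis $\eta_t\le\sqrt{2\ln2/(B^2t)}$ in \cite{VM} must not be read as allowing arbitrarily small rates. Appendix \ref{app:steps} shows that the regret can be linear in $T$ if either correction is omitted.
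\end{remark}

\subsection{Guarantee}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:cvx}--\ref{ass:info}, run Algorithm \ref{alg:main} with $\alpha_t=D/(G\sqrt t)$ and any fixed rates $\eta_1\ge\eta_2\ge\dots>0$. Then
\begin{equation}\label{eq:main}
\bar R_\cA(T)\le\frac{\ln K}{\eta_T}+\frac{B^2}2\sum_{t=1}^T\eta_t+\frac32DG\sqrt T .
\end{equation}
In particular, both $\eta_t=\sqrt{2\ln K/(B^2t)}$ and the constant rate $\eta_t=\sqrt{2\ln K/(B^2T)}$ give
\[
\bar R_\cA(T)\le\tfrac32\big(B\sqrt{2\ln K}+DG\big)\sqrt T .
\]
\end{theorem}

We use two textbook facts. The first is Hoeffding's lemma \cite{Hoeffding}: a random variable $Y\in[-B,B]$ satisfies $\bbE\{e^{\eta Y}\}\le e^{\eta\bbE\{Y\}+\eta^2B^2/2}$. The second is Zinkevich's bound for OGD \cite{Zinkevich}, whose short proof is recalled in Appendix \ref{app:ogd}.

\begin{lemma}\label{lem:ogd}
Let $x_{t+1}=\Proj_\cX(x_t-\alpha_{t+1}z_t)$ with $x_1\in\cX$ and $\alpha_t=D/(G\sqrt t)$, where $z_t$ is a subgradient of $h_t:\cX\to\bbR$ at $x_t$ and $\|z_t\|\le G$. Then $\sum_{t=1}^T\big(h_t(x_t)-h_t(u)\big)\le\frac32DG\sqrt T$ for all $u\in\cX$.
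\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Define
\[
h_t(x)=\Phi_{\eta_t}\big(S_{t-1}+\lambda_t(x)\big),\qquad P_t=h_t(x_t)=\Phi_{\eta_t}(S_t),\qquad P_0=0 .
\]
By (i), $\nabla\Phi_{\eta_t}(S_t)=\theta_{t+1}$, so convexity gives, for all $x\in\cX$,
\[
h_t(x)-h_t(x_t)\ge\theta_{t+1}^\top\big(\lambda_t(x)-\lambda_t(x_t)\big)\ge z_t^\top(x-x_t).
\]
Also $\|z_t\|\le G$. Thus Algorithm \ref{alg:main} is OGD on $h_1,h_2,\dots$, and Lemma \ref{lem:ogd} applies on every sample path.

Fix $u\in\cX$ with $\max_k\mu_k(u)=v$. The losses of round $t$ are independent of $S_{t-1}$. Hence Jensen's inequality, Hoeffding's lemma and (ii) give, in turn,
\begin{align}
\bbE\{h_t(u)\mid S_{t-1}\}
&\le\frac1{\eta_t}\ln\Big(\frac1K\sum_{k}e^{\eta_tS_{t-1,k}}\,\bbE\{e^{\eta_tf_t^k(u)}\}\Big)\nonumber\\
&\le\Phi_{\eta_t}(S_{t-1})+v+\frac{\eta_tB^2}2
\ \le\ P_{t-1}+v+\frac{\eta_tB^2}2 .\label{eq:step}
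\end{align}
Take expectations in Lemma \ref{lem:ogd} and insert \eqref{eq:step}. The sum telescopes:
\[
\frac32DG\sqrt T\ \ge\ \sum_{t=1}^T\Big(\bbE\{P_t\}-\bbE\{P_{t-1}\}-v-\frac{\eta_tB^2}2\Big)
=\bbE\{P_T\}-\bar C_\opt-\frac{B^2}2\sum_{t=1}^T\eta_t .
\]
By (iii), $C_\cA\le P_T+(\ln K)/\eta_T$, which proves \eqref{eq:main}. The last claim follows by substitution and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$.
\end{proof}

\begin{remark}[Where the saving comes from]
The proof in \cite{VM} needs one argument for $R_1$ and another for $R_3$. The first is the regret theorem for {\it Hedge}, which is proved by applying Hoeffding's lemma to a random index drawn from the weights. The second uses the randomness of the losses. In \eqref{eq:step} we apply Hoeffding's lemma to the random losses themselves, and this one estimate does the work of both arguments. On the side of the algorithm there is no error to estimate, because $h_t(x_t)$ \emph{equals} the potential.
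\end{remark}

\begin{remark}[Martingale difference input]
After conditioning on the whole past, \eqref{eq:step} needs only that each $f_t^k(u)$ has conditional mean at most $v$. So Theorem \ref{thm:main} also holds in the martingale difference model of \cite{VM}.
\end{remark}

\begin{remark}[Order of the updates]
The prose and the proof in \cite{VM}, unlike the pseudocode, form $z_t$ with the weights $p_{t,k}\propto e^{\eta_tS_{t-1,k}}$ available before round $t$. The bound \eqref{eq:main} holds for that order too. Take $h_t(x)=P_t+p_t^\top(\lambda_t(x)-\lambda_t(x_t))$. Hoeffding's lemma under $p_t$ and (ii) give $h_t(u)\le P_{t-1}+p_t^\top\lambda_t(u)+\eta_tB^2/2$. This yields the final bound in \eqref{eq:step}, and the rest is unchanged. In substance, this variant is the original argument.
\end{remark}

\section{Extension to the True Regret}
The true regret is controlled by the next lemma, which is proved in Appendix \ref{app:benchmark}.

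\begin{lemma}\label{lem:benchmark}
Under Assumptions \ref{ass:cvx} and \ref{ass:lip}, with i.i.d.\ input, $\bar C_\opt\le\bbE\{C_\opt\}+DG\sqrt T$.
\end{lemma}

With either of the two rates named in Theorem \ref{thm:main}, it follows that for every $\cD$ and every dimension $d$,
\[
\bbE\{C_\cA\}-\bbE\{C_\opt\}\le\tfrac32B\sqrt{2T\ln K}+\tfrac52DG\sqrt T .
\]
For fixed $K$ this matches the $\Omega(\sqrt T)$ lower bound inherited from ordinary OCO \cite{Hazan,VM}.

\section{Conclusions}
The {\it Hedge} weights in {\it Hedge}+OGD are the coefficients that the chain rule produces when a soft maximum of the total losses is differentiated. The algorithm can therefore be analyzed as a single learner, and one regret bound suffices. Together with Lemma \ref{lem:benchmark}, this gives regret $O(\sqrt{T\log K})$ against both benchmarks of \cite{VM}, with explicit constants that do not depend on the dimension.

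\appendix

\section{Proof of Lemma \ref{lem:ogd}}\label{app:ogd}
This is the argument of \cite{Zinkevich}. Let $r_t=\|x_t-u\|^2\in[0,D^2]$. Projection onto $\cX$ does not increase the distance to $u$, so $r_{t+1}\le\|x_t-\alpha_{t+1}z_t-u\|^2$. Expanding the square,
\[
h_t(x_t)-h_t(u)\le z_t^\top(x_t-u)\le\frac{r_t-r_{t+1}}{2\alpha_{t+1}}+\frac{\alpha_{t+1}G^2}2 .
\]
Since $1/\alpha_t$ increases, summation by parts bounds the sum over $t\le T$ by
\[
\frac{D^2}{2\alpha_{T+1}}+\frac{G^2}2\sum_{t=2}^{T+1}\alpha_t\le\frac{DG}2\big(3\sqrt{T+1}-2\big)\le\frac32DG\sqrt T,
\]
as claimed. \qed

\section{Proof of Lemma \ref{lem:benchmark}}\label{app:benchmark}
Let $x^\star$ be the minimizer of least norm in the definition of $C_\opt$, and let $u=\bbE\{x^\star\}\in\cX$. Choose $k$ with $\mu_k(u)\ge v$. Both $u$ and $k$ are deterministic, so $Z=\sum_{t=1}^T\nabla f_t^k(u)$ is a sum of independent vectors of norm at most $G$. Hence $\bbE\{\|Z-\bbE Z\|^2\}\le TG^2$. By convexity,
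\[
C_\opt\ge\sum_{t=1}^Tf_t^k(x^\star)\ge\sum_{t=1}^Tf_t^k(u)+Z^\top(x^\star-u).
\]
The vector $x^\star-u$ has mean zero and norm at most $D$. By the Cauchy--Schwarz inequality,
\[
\bbE\{C_\opt\}\ge Tv+\bbE\{(Z-\bbE Z)^\top(x^\star-u)\}\ge\bar C_\opt-DG\sqrt T,
\]
as claimed. \qed

\section{Necessity of the Corrections in Remark \ref{rem:statement}}\label{app:steps}
This appendix is not used in the proofs above. Orabona and P\'al \cite{OP} showed that mirror descent with decreasing rates can have linear regret on adversarial input. In the present problem it can fail even when the loss functions do not change over time.

Take $\cX=[-1,1]$, $x_1=-1$, $B=G=1$, $\alpha_t=2/\sqrt t$, and the deterministic losses
\[
f_t^1(x)=-\epsilon x,\qquad f_t^2(x)=x,\qquad 0<\epsilon\le1 .
\]
Here $\bar C_\opt=C_\opt=0$. The supremum in \eqref{eq:regret} allows $\epsilon$ to depend on $T$.

\begin{proposition}
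Suppose that $\theta_{t+1,k}\propto\exp(\sum_{s\le t}\eta_sf_s^k(x_s))$, as printed in \cite{VM}.
\begin{enumerate}[label=(\alph*)]
\item If $\eta_t=1/(3T)$ for all $t$ and $\epsilon=1/2$, then $C_\cA=T/2$.
\item If $\eta_t=\sqrt{2\ln2/t}$ and $\epsilon=9/(20\sqrt T)$, then $C_\cA\ge T/5-o(T)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) For $t\le T$ we have $\theta_{t+1,1}/\theta_{t+1,2}\le e^{1/2}<2$. Thus $z_t>0$, and the action stays at $-1$.

(b) Write $q_t=\theta_{t,2}$. For $2\le t\le T$, the action $x_t$ is the projection of
\[
y_t=x_{t-1}+\frac2{\sqrt t}\big(\epsilon-(1+\epsilon)q_t\big).
\]
Let $b_t=-1+4\epsilon\sqrt t=-1+\frac95\sqrt{t/T}$, which lies in $[-1,\frac45]$. Since $t^{-1/2}\le2(\sqrt t-\sqrt{t-1})$, induction gives $y_t\le b_t$ and $x_t\le b_t$. In particular $y_t<1$, so $x_t\ge y_t$. Moreover,
\[
\sum_{s\le t}\frac{x_s}{\sqrt s}\le2-2\sqrt t+4\epsilon t\le2-\frac{\sqrt t}5 .
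\]
The quantity $\ln(q_{t+1}/(1-q_{t+1}))$ equals the left side times $(1+\epsilon)\sqrt{2\ln2}$, a factor larger than $1$. Hence $q_{t+1}\le e^{2-\sqrt t/5}$ for $100\le t\le T$.

Put $n=\lceil\sqrt T\rceil$, so that $\sum_{s=n+1}^Tq_s=o(1)$ and $\epsilon\sqrt n=o(1)$. Summing the inequalities $x_s\ge y_s$ and using $x_n\ge-1$, we get, uniformly in $n\le t\le T$,
\[
x_t\ge-1+2\epsilon\sum_{s=n+1}^t\frac1{\sqrt s}-4\sum_{s=n+1}^Tq_s\ge b_t-o(1).
\]
Therefore $C_\cA\ge\sum_{t}x_t\ge\sum_tb_t-o(T)\ge\big(-1+\frac95\cdot\frac23\big)T-o(T)=T/5-o(T)$.
\end{proof}

\end{document}
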